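# A Polynomial-Time Approximation Scheme for Wasserstein Robust Fair Linear Classification under Bounded Total Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding the most accurate linear classifier that satisfies equal opportunity, uniformly over a type-$\infty$ Wasserstein ball around the data-generating distribution. We give a randomized polynomial-time approximation scheme under the assumption that, given the label and the sensitive attribute, the total correlation of the features is bounded by a constant. The marginal distributions are arbitrary. For every fixed $\varepsilon>0$, the scheme uses samples to find one linear classifier whose unfairness exceeds the tolerance by at most $\varepsilon$ and whose error exceeds the optimum by at most $\varepsilon$. It runs in time polynomial in the dimension, the bit length and the inverse of the smallest group probability. For the $\infty$-norm the radius is kept exactly. For the 1-norm and the 2-norm, the benchmark radius is larger by a factor $1+\varepsilon$. For fixed $\varepsilon$, the method also gives a polynomial-time proper agnostic learner for halfspaces under every product distribution, and a polynomial-time algorithm for chance-constrained linear systems with independent coefficients and a bounded number of rows. The exponents are very large. We show that a fully polynomial scheme would imply $\mathrm P=\mathrm{NP}$, and that approximation becomes NP-hard at logarithmic total correlation.

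## 1. Introduction

A lender who uses a linear scoring rule wants it to be accurate. The lender may also have to accept qualified applicants from two groups at nearly the same rate, a requirement known as equal opportunity [17]. Let $X\in\mathbb R^d$ be the features, $A\in\{0,1\}$ the sensitive attribute and $Y\in\{-1,1\}$ the label. Write $\mathbb P^\star$ for their joint law and $\mathbb P_{ay}$ for the law of $X$ given $(A,Y)=(a,y)$. The lender's problem is

$$
\inf_{w,b}\ \mathbb P^\star\big(Y(w^\top X+b)\le0\big)\quad\text{s.t.}\quad\big|\mathbb P_{11}(w^\top X+b\ge0)-\mathbb P_{01}(w^\top X+b\ge0)\big|\le\eta. \tag{1}
$$

Wang, Nguyen and Hanasusanto [25] start from (1) and robustify its empirical version with a type-$\infty$ Wasserstein ball. They derive a mixed binary model, which controls unfairness but scales poorly, and a convex hinge model, which scales well but has no guarantee of near-optimality for (1). They regard (1) as intractable even for a known distribution, because computing one halfspace probability is #P-hard. This holds already for independent coordinates [12].

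A single probability can be estimated by sampling, so the real obstacle is the nonconvex search over $(w,b)$. For unrestricted distributions this search is NP-hard even without the constraint [16]. There is also conditional hardness for the constrained problem with a convex objective [26]. We show that the hardness requires dependence between the features. If the total dependence is bounded, then (1) can be solved to any fixed accuracy in polynomial time. The features may be continuous, discrete, sparse or heavy-tailed, and no margin is assumed.

Two lines of work are closest to ours. The first optimizes probabilities of sums of independent variables. Convex approximations of chance constraints [21] are conservative but need not be near-optimal. The stochastic knapsack schemes of [4, 20] allow general marginals but relax the threshold, which can change a probability by a constant. De [8] keeps the threshold for Bernoulli variables, for variables with a small common support, and for hypercontractive variables. For continuous weights, Daskalakis et al. [7] approximately maximize one halfspace probability under a Bernoulli product distribution with parameters bounded away from 0 and 1. Their algorithm is faster than ours. Fairness, however, requires two-sided control of several probabilities under different distributions.

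The second line is agnostic learning. Blais, O'Donnell and Wimmer [5] compete with the best halfspace under any product distribution, but they output a polynomial threshold function. Learners that output a halfspace with error $\mathrm{opt}+\varepsilon$ are known for Gaussian features [9, 24]. Recent algorithms for the uniform hypercube [6, 27] run in fully polynomial time with weaker error guarantees. We know of no earlier polynomial-time proper learner with error $\mathrm{opt}+\varepsilon$ for arbitrary product distributions. Even with such a learner, the standard reduction for fairness [1] would return a random mixture of classifiers.

**Contributions.**

- **Independent features with arbitrary marginals.** For a bounded number of product distributions, we compute a polynomial-size list of halfspaces that approximately realizes every attainable vector of probabilities. Thresholds are not relaxed, and a bounded number of linear equations is preserved exactly.
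- **Weakly dependent features.** On halfspaces, a distribution of bounded total correlation is close to a signed combination of boundedly many product distributions. We find these from samples.
- **Approximation schemes.** These two results give schemes for (1), for its robust counterpart, and for proper agnostic learning under product distributions. They also apply to chance-constrained systems with independent coefficients and boundedly many rows.
- **Limits.** Under standard complexity assumptions, the scheme cannot be made fully polynomial and does not extend to total correlation of order $\log d$.

Section 2 states the main results. Section 3 treats independent features, Section 4 treats dependent ones, and Section 5 proves the lower bounds.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\delta_t$ for a point mass and $|\nu|$ for the total mass of a measure. Halfspaces may be open, closed or trivial. A product distribution is *given by tables* if each marginal is a finite list of rational values and probabilities. The Kolmogorov distance is $d_K(U,V)=\sup_t|\Pr(U\le t)-\Pr(V\le t)|$. It is at most the total variation distance, and it is subadditive over independent sums. The symbol $O(\cdot)$ hides absolute constants. Samples are rational vectors, and running times count their bit length.

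## 2. Robust Fair Linear Classifiers under Weak Dependence

As in the main model of [25], the adversary moves features but not labels or attributes. The ambiguity set consists of the laws obtained from $\mathbb P^\star$ by moving $X$ by at most $\rho$ in a norm $\|\cdot\|$. Such a move changes the score by at most $\rho\|w\|_*$, where $\|\cdot\|_*$ is the dual norm. The extremes are attained by translating each $\mathbb P_{ay}$. With $p_{ay}=\mathbb P^\star(A=a,Y=y)$, the worst-case error and the worst-case unfairness are therefore

$$
\begin{aligned}
R_\rho(w,b)&=\sum_{a,y}p_{ay}\,\mathbb P_{ay}\big(y(w^\top X+b)\le\rho\|w\|_*\big),\\
U_\rho(w,b)&=\max_{a\ne a'}\Big\{\mathbb P_{a1}\big(w^\top X+b\ge-\rho\|w\|_*\big)-\mathbb P_{a'1}\big(w^\top X+b\ge\rho\|w\|_*\big)\Big\}.
\end{aligned}\tag{2}
$$

Let $v(\rho,\eta)=\inf\{R_\rho(w,b):U_\rho(w,b)\le\eta\}$. The case $\rho=0$ is problem (1).

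**Definition 2.1 (Total correlation).** For a distribution $\mathbb P$ on $\mathbb R^d$ with marginals $\mathbb P^1,\dots,\mathbb P^d$, let
$$\mathrm{TC}(\mathbb P)=\mathrm{KL}(\mathbb P\,\|\,\mathbb P^1\otimes\dots\otimes\mathbb P^d).$$

Total correlation vanishes exactly for product distributions. It does not increase under coordinatewise maps, such as rounding to finite precision. Every product distribution $\mu$ satisfies

$$
\mathrm{KL}(\mathbb P\|\mu)=\mathrm{TC}(\mathbb P)+\sum_j\mathrm{KL}(\mathbb P^j\|\mu^j). \tag{3}
$$

In particular, if $X$ has independent coordinates and $(A,Y)$ depends on $X$ in any way, then $\mathrm{TC}(\mathbb P_{ay})\le\log(1/p_{ay})$.

**Theorem 2.2 (Approximation scheme).** Fix $\Gamma\ge0$ and $\varepsilon\in(0,1)$. Put $\rho'=\rho$ if $\|\cdot\|$ is the $\infty$-norm, and $\rho'=(1+\varepsilon)\rho$ if it is the 1-norm or the 2-norm. There is a randomized algorithm with the following guarantee. It receives rationals $\rho,\eta\ge0$ and $p_{\min}>0$, and samples from any $\mathbb P^\star$ with $p_{ay}\ge p_{\min}$ and $\mathrm{TC}(\mathbb P_{ay})\le\Gamma$ for all $a,y$. With probability at least $1-\varepsilon$, it returns $(\hat w,\hat b)$ such that

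$$
U_\rho(\hat w,\hat b)\le\eta+\varepsilon,\qquad R_\rho(\hat w,\hat b)\le v(\rho',\eta)+\varepsilon .
$$

The running time is polynomial in $d$, $1/p_{\min}$ and the bit length. If $\Gamma=0$, the exponent is polynomial in $1/\varepsilon$.

We deduce this from a statement that does not refer to any objective. Given $\alpha_j,\beta_j,\gamma\in\mathbb Q^r$, a possibly empty set $J\subseteq[d]$ and $q\in\{2,\infty\}$, let

$$
\mathcal W=\Big\{w\in\mathbb R^d:\ \sum_j(\alpha_jw_j+\beta_j|w_j|)=\gamma,\ \ \|w_J\|_q\le1\Big\}.
$$

Let $\mathcal W_\varepsilon$ be the same set with the norm bound replaced by $1+\varepsilon$.

**Definition 2.3 (Cover).** A finite set $\mathcal L\subseteq\mathcal W_\varepsilon\cap\mathbb Q^d$ is an *$\varepsilon$-cover* of $\mathcal W$ for $\mathbb P_1,\dots,\mathbb P_K$ if every $w\in\mathcal W$ has a partner $\hat w\in\mathcal L$ such that

$$
|\mathbb P_k(\hat w^\top X\ge0)-\mathbb P_k(w^\top X\ge0)|\le\varepsilon\qquad\forall k\in[K],
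$$

and the same holds with $>0$ in place of $\ge0$.

**Theorem 2.4 (Covers from samples).** Fix $K,r,\Gamma$ and $\varepsilon$. Given $\mathcal W$ and samples from distributions $\mathbb P_1,\dots,\mathbb P_K$ of total correlation at most $\Gamma$, one can compute in polynomial time a list that is an $\varepsilon$-cover with probability at least $1-\varepsilon$. If $\Gamma=0$, the exponent is polynomial in $K$, $r$ and $1/\varepsilon$.

Sections 3 and 4 prove Theorem 2.4. We first derive its consequences.

*Proof of Theorem 2.2.* Use the decision vector $(w,b,t)$ and the eight laws of $(X,1,\pm\rho')$ with $X\sim\mathbb P_{ay}$. These can be sampled by rejection, and the constant coordinates add no total correlation. Let $\bar R$ and $\bar U$ be the expressions in (2) with $\rho't$ in place of $\rho\|w\|_*$. Both are nondecreasing in $\rho't$.

For the $\infty$-norm, define $\mathcal W$ by $t=\sum_j|w_j|$. For the other two norms, define it by $t=1$ and $\|w\|_*\le1$. Compute an $\varepsilon'$-cover with $\varepsilon'=\varepsilon/4$, and add the triples $(0,b,0)$ for $b\in\{-1,0,1\}$. Every member of the list has $\rho\|w\|_*\le\rho't$. Hence $R_\rho\le\bar R$ and $U_\rho\le\bar U$ on the list.

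Consider a competitor $(w,b)$ with $U_{\rho'}(w,b)\le\eta$. After positive scaling, it either has $\|w\|_*=1$ or is one of the three added classifiers. So the list has a member with $\bar U\le\eta+2\varepsilon'$ and $\bar R\le R_{\rho'}(w,b)+\varepsilon'$.

Using fresh samples, estimate $\bar R$ and $\bar U$ within $\varepsilon'$ on the whole list. Among the members with estimated $\bar U\le\eta+3\varepsilon'$, return one with the least estimated $\bar R$. It has $\bar U\le\eta+4\varepsilon'$ and $\bar R\le v(\rho',\eta)+3\varepsilon'$. ∎

**Corollary 2.5 (Proper agnostic learning).** Fix $\varepsilon>0$. Suppose that $X$ has independent coordinates with unknown marginals and that $Y$ depends on $X$ arbitrarily. From samples, one can find in polynomial time, with probability at least $1-\varepsilon$, a halfspace whose error is within $\varepsilon$ of that of the best halfspace.

*Proof.* If one label has probability below $\varepsilon/2$, a constant classifier suffices. Otherwise, by (3), both conditional laws have total correlation at most $\log(2/\varepsilon)$. Run Theorem 2.4 on the two conditional laws of $(X,1)$ with accuracy $\varepsilon/4$, and abort if either label yields too few samples. Add the two constant classifiers to the list, and select the best member on fresh samples. ∎

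**Corollary 2.6 (Chance constraints).** Fix $K,r$ and $\varepsilon$. Consider a system consisting of $w\ge0$, of $r$ rational linear equations or inequalities, and of the constraints $\Pr(\xi_k^\top w\le\xi_{k0})\ge\eta_k$ for $k\in[K]$. Suppose that each $(\xi_k,\xi_{k0})$ has a product distribution given by tables. If the system is feasible, a polynomial-time algorithm finds, with probability at least $1-\varepsilon$, a point that satisfies the deterministic constraints exactly and the chance constraints at levels $\eta_k-\varepsilon$.

*Proof.* Add slack variables and one variable fixed to 1. Express nonnegativity by the single equation $\sum_j(|w_j|-w_j)=0$. Compute an $\varepsilon/4$-cover with $J=\emptyset$ and test its members by sampling. ∎

Selecting the best member of this cover also gives an additive approximation scheme for the storage problem of [7], with no restriction on the Bernoulli parameters.

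## 3. Covers for Independent Features

**Theorem 3.1 (Covers for product distributions).** Given $\mathcal W$, $\varepsilon\in(0,1)$ and $K$ product distributions given by tables, a deterministic algorithm computes an $\varepsilon$-cover in time $L^{\mathrm{poly}(K,r,1/\varepsilon)}$, where $L$ is the input length.

The score may have a large atom arbitrarily close to the threshold, so rounding the weights is not safe. We instead replace the score by a drift plus a bounded expected number of jumps. We describe the jumps relative to unknown quantiles, enumerate the possible orderings of these unknowns, and repair the drift exactly with a few unimportant coordinates.

Several ingredients have earlier sources. Splitting summands into a central part and rare jumps goes back to Kolmogorov and Le Cam [19]. Influential coordinates are treated separately in [23, 7], and additive signatures are used in [20]. The basis used for the repair is a barycentric spanner [3].

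Throughout this section, $\kappa\ge2$ is an integer. Consider one product distribution, and let $\bar x_j$ be a median of $X_j$ that lies in its support. For a weight $\omega\in\mathbb R$ and a scale $s\ge0$, define the *core* and its mean by

$$
C_j=\{x\in\operatorname{supp}X_j:|\omega(x-\bar x_j)|\le s\},\qquad m_j=\mathbb E[X_j\mid X_j\in C_j].
$$

Put $v_j=s^{-2}\,\mathbb E[\omega^2(X_j-m_j)^2;X_j\in C_j]$, with $v_j=0$ if $s=0$. Define the *jump measure*

$$
\nu_j(\omega,s)=\sum_{x\notin C_j}\Pr(X_j=x)\,\delta_{\omega(x-m_j)}+\frac{v_j}{2}(\delta_s+\delta_{-s}).
$$

The mean minimizes the quadratic deviation. Hence $v_j\le\Pr(X_j\in C_j)$ and, for $s>0$,

$$
|\nu_j(\omega,s)|\le\mathbb E\min\{1,\ \omega^2(X_j-\bar x_j)^2/s^2\}. \tag{4}
$$

For a measure $\nu$ of mass at most 1, write $\langle\nu\rangle=\nu+(1-|\nu|)\delta_0$.

**Lemma 3.2 (Sparse surrogate).** Let $w\in\mathbb R^d$ and $s\ge0$ satisfy $\sum_j|\nu_j(w_j,s)|\le2\kappa^8$, and let $\lambda\in[0,2]^d$. Take independent variables $\zeta_j\sim\langle\nu_j(w_j,s)\rangle$, and set

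$$
S=\sum_j\lambda_jw_jX_j,\qquad\tilde S=\sum_j\lambda_j(w_jm_j+\zeta_j).
$$

If $s=0$, then $S$ and $\tilde S$ have the same law. If $s>0$, then for every $t$,
$$\Pr(S\ge t)\le\Pr(\tilde S>t-\kappa^3s)+O(1/\kappa),$$
and the same holds with $S$ and $\tilde S$ exchanged.

*Proof.* The case $s=0$ follows from the definitions. Let $s>0$. The laws of $w_j(X_j-m_j)$ and $\zeta_j$ share the part that comes from outside the core. Their remaining parts both have mass $\Pr(X_j\in C_j)$, first moment 0 and second moment $s^2v_j$. Both parts are supported in $[-2s,2s]$, so their third absolute moments are at most $2s^3v_j$.

Choose a smooth function $\varphi$ with values in $[0,1]$ that vanishes on $(-\infty,t-\kappa^3s]$, equals 1 on $[t,\infty)$, and has $|\varphi'''|=O(\kappa^{-9}s^{-3})$. Replace the summands one at a time and apply Taylor's theorem. This gives
$$|\mathbb E\varphi(S)-\mathbb E\varphi(\tilde S)|=O\Big(\kappa^{-9}\sum_jv_j\Big)=O(1/\kappa).\qquad∎$$

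**Lemma 3.3 (Choice of scale).** For every $w\in\mathbb R^d$ there is $s\ge0$ with the following two properties. First, $\sum_j|\nu_j(w_j,s)|\le\kappa^8$. Second, if $s>0$, then $w^\top X$ lies in any given closed interval of length $2\kappa^3s$ with probability $O(1/\kappa)$.

*Proof.* Let $\xi_j=w_j(X_j-\bar x_j)$. If $\sum_j\Pr(\xi_j\ne0)\le\kappa^8$, take $s=0$. Otherwise, continuity gives $s>0$ with $\sum_j\mathbb E\min\{1,\xi_j^2/s^2\}=\kappa^8$. The first property then follows from (4).

Let $\xi_j'$ be independent copies of the $\xi_j$. Esseen's form of the Kolmogorov–Rogozin inequality [13] states that

$$
\sup_t\Pr\Big(t\le\sum_j\xi_j\le t+s\Big)\le O(1)\Big(\sum_j\mathbb E\min\{1,(\xi_j-\xi_j')^2/s^2\}\Big)^{-1/2}.
$$

Since 0 is a median of $\xi_j$, we have $\Pr(|\xi_j-\xi_j'|\ge u)\ge\frac12\Pr(|\xi_j|\ge u)$ for all $u>0$. The right-hand side above is therefore $O(\kappa^{-4})$. Cover the given interval by $2\kappa^3$ intervals of length $s$. ∎

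The next lemma carries out the search. Signs take values in $\{-,0,+\}$.

**Lemma 3.4 (Parametric dynamic programming).** Let $M$ be a positive integer. Let $\mathcal F_0$ be a finite family of rational affine functions of $\theta\in\mathbb R^N$, and for $j\in[d]$ let $\mathcal F_j$ be such a family in the variables $(\theta,\omega)\in\mathbb R^{N+1}$. For each $j$, suppose that some pairs $(\theta,\omega)$ are declared *admissible* and carry a *signature* $\sigma_j(\theta,\omega)\in[-1,1]^N$. Assume the following.

1. The signs of $\mathcal F_j$ determine admissibility.
2. Admissible pairs with the same signs on $\mathcal F_j$ have signatures within $2/M$ in the $\infty$-norm.
3. Admissibility and signatures are computable in polynomial time at rational points.

Call $(\theta,w)$ admissible if every $(\theta,w_j)$ is admissible. Let $L'$ be $dM$ plus the total length of the families. In time $(L')^{O(N)}$ one can list rational admissible pairs such that every real admissible $(\theta,w)$ has a listed partner $(\theta',w')$ with the same signs on $\mathcal F_0$ and

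$$
\Big\|\sum_j\sigma_j(\theta,w_j)-\sum_j\sigma_j(\theta',w_j')\Big\|_\infty\le3d/M .
$$

*Proof.* Each member of $\mathcal F_j$ that involves $\omega$ has a root in $\omega$, and this root is affine in $\theta$. Form a family of functions of $\theta$ from $\mathcal F_0$, the members of all $\mathcal F_j$ that do not involve $\omega$, and all differences of two roots with the same $j$. This family has $(L')^{O(N)}$ realizable sign vectors. Adding its members one at a time and using linear programming, we find a rational representative $\theta'$ of each.

Let $\theta'$ represent $\theta$. For each $j$, the roots have the same order at $\theta$ and at $\theta'$. The signs of $\mathcal F_j$ at $(\theta,w_j)$ are therefore attained at some $(\theta',w_j'')$. Here $w_j''$ can be taken to be a root, a midpoint of consecutive roots, a point one unit beyond an extreme root, or 0 if there are no roots.

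For each $\theta'$, process $j=1,\dots,d$ using the admissible values among these candidates. Store one partial vector for each attainable value of $\sum_j\lfloor M\sigma_j\rfloor$. There are at most $(2dM+1)^N$ states. The vector $w'$ stored in the final state of $w''$ satisfies the claim, with error at most $2d/M+d/M$. ∎

*Proof of Theorem 3.1.* Let $\kappa$ be a sufficiently large constant multiple of $\lceil1/\varepsilon\rceil$. Set

$$
\Lambda=K\kappa^8,\quad R=K+r,\quad\tau=\frac1{\kappa(\Lambda+R)},\quad G_0=\frac{2\Lambda}\tau+1,\quad\delta=\frac\tau{G_0},\quad M=\Big\lceil\frac{4d}\delta\Big\rceil .
$$

Then $R\tau$, $G_0\tau^2$ and $G_0\delta$ are all $O(1/\kappa)$.

**Step 1: Structure of a target.** Fix $w\in\mathcal W$. For each distribution $k$, take the scale $s_k$ from Lemma 3.3. Write $\bar x_{jk}$, $m_{jk}$ and $\nu_{jk}$ for the medians, core means and jump measures. Call $\sum_k|\nu_{jk}|$ the *activity* of $j$. The total activity is at most $\Lambda$.

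Scan $[d]$ from left to right, and close the current block whenever the next index would bring its activity above $\tau$. Each block is then a singleton or has activity at most $\tau$. Two consecutive blocks have total activity above $\tau$, so the number of blocks satisfies $G\le G_0$. Let $H$ be the set of indices in singleton blocks.

Choose breakpoints $t_1<\dots<t_n$, one of which is 0, such that the measure $\sum_{j,k}\nu_{jk}$ is supported in $[t_1,t_n]$ and gives mass at most $\delta$ to each open interval $(t_\ell,t_{\ell+1})$. A greedy choice gives $n\le\Lambda/\delta+3$.

Define
$$u_j=\big(m_{j1},\dots,m_{jK},\ \alpha_j+\operatorname{sign}(w_j)\beta_j\big)\in\mathbb Q^R.$$
The first $K$ entries of $\sum_jw_ju_j$ are the drifts of the surrogates in Lemma 3.2. Its last $r$ entries equal $\gamma$.

Among the vectors $w_ju_j$ with $j\notin H$, choose a basis of their span that has maximum volume. Let $B$ be its index set, so $|B|\le R$. By Cramer's rule,

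$$
w_ju_j=\sum_{i\in B}c_{ji}\,w_iu_i\quad\text{with}\quad|c_{ji}|\le1\qquad(j\notin H).
$$

Put $c_i=\sum_{j\notin H}c_{ji}$ and $y_i=c_iw_i$ for $i\in B$. Put $z_j=w_j$ for $j\in H\cup B$. Let $\theta=(s,t,z,y)$. Then

$$
\sum_jw_ju_j=V(\theta):=\sum_{j\in H}z_ju_j+\sum_{i\in B}y_iu_i .
$$

**Step 2: The search.** The algorithm tries every choice of the blocks, the number $n$, the set $B$ and the vectors $(u_j)_{j\in H\cup B}$, with $(u_i)_{i\in B}$ linearly independent. The possible cores of a marginal are nested, so each $u_j$ has at most $3L^K$ possible values. There are thus $L^{\mathrm{poly}(K,r,1/\varepsilon)}$ choices. For a fixed choice, $V$ is a known linear map. We apply Lemma 3.4 with $\theta$ as a variable.

For an index $j$, a pair $(\theta,\omega)$ with $s\ge0$ determines jump measures $\nu_{jk}(\omega,s_k)$ and a vector $u_j(\theta,\omega)$ by the formulas above. Declare the pair admissible if the following conditions hold.

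- We have $s\ge0$, and $z_i\ne0$ for all $i\in B$.
- If $j\in H\cup B$, then $\omega=z_j$ and $u_j(\theta,\omega)$ equals the chosen $u_j$.
- If $j\notin H$, then $\omega\,u_j(\theta,\omega)=\sum_{i\in B}c_{ji}z_iu_i$ for some coefficients $c_{ji}\in[-1,1]$. These coefficients are unique.
- If $j\in J$, then $|\omega|\le1$.

The signature records the following numbers, and its other entries are zero.

- In positions reserved for the block of $j$: the masses that $\nu_{jk}$ gives to $\mathbb R$, to $(-\infty,t_\ell)$ and to $(-\infty,t_\ell]$, for all $k$ and $\ell$.
- The coefficients $(c_{ji})_{i\in B}$, if $j\notin H$.
- The number $\omega^2$, if $j\in J$.

Let $\mathcal F_j$ consist of the $s_k$, the $z_i$, the function $\omega-z_j$ if $j\in H\cup B$, and

$$
\omega-\chi,\quad\ \omega(x-\bar x_{jk})-\chi s_k,\quad\ \omega(x-m)-t_\ell,\quad\ \pm s_k-t_\ell,\quad\ \omega\,e_i(u)-\chi z_i .
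$$

Here $\chi$ ranges over $M^{-1}\mathbb Z\cap[-1,1]$, $x$ over the support of the marginal $(j,k)$, and $m$ over its possible core means. The vector $u$ ranges over the possible values of $u_j$ that can be written as $\sum_{i\in B}e_i(u)u_i$.

The signs of these functions determine the cores, the vector $u_j(\theta,\omega)$, admissibility, and the position of every jump relative to the breakpoints. They also determine the following quantities within $1/M$: each $c_{ji}$, the value $\omega$ if $j\in J$, and, when $s_k>0$, the values $\omega(x-\bar x_{jk})/s_k\in[-1,1]$ on the core. Hence they determine the masses $v_{jk}$ within $2/M$, and likewise $\omega^2$ for $j\in J$. So the hypotheses of Lemma 3.4 hold.

Let $\mathcal F_0$ consist of the following functions:

- all $s_k$, $z_i$, $t_\ell$ and $t_\ell-t_{\ell'}$;
- $y_i-\chi z_i$ for $i\in B$ and $\chi\in M^{-1}\mathbb Z\cap[-d,d]$;
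- the last $r$ entries of $V(\theta)$ minus the entries of $\gamma$;
- the functions
$$
V_k(\theta)+\sum_{g=1}^Gt_{\ell_g}-\iota\kappa^3s_k\qquad\big(k\in[K],\ (\ell_g)\in[n]^G,\ \iota\in\{-1,0,1\}\big). \tag{5}
$$

The dimensions of $\theta$ and of the signatures are polynomial in $K,r,1/\varepsilon$, and we pad them to be equal. Lemma 3.4 therefore runs in the claimed time. For each listed pair $(\theta',w')$, let $c_i'=\sum_{j\notin H}c_{ji}'$ and define

$$
\lambda_i=1+y_i'/z_i'-c_i'\ \ (i\in B),\qquad\lambda_j=1\ \ (j\notin B),\qquad\hat w_j=\lambda_jw_j' .
$$

The algorithm outputs those vectors $\hat w$ that lie in $\mathcal W_\varepsilon$.

**Step 3: Exact repair.** Under the choice that corresponds to the target, the pair $(\theta,w)$ of Step 1 is admissible. Let $(\theta',w')$ be its listed partner, and mark the partner's quantities with primes. The summed signatures differ by at most $3d/M\le\delta$.

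Since $y_i/z_i=c_i\in[-d,d]$, the signs of $\mathcal F_0$ give $|y_i'/z_i'-c_i|\le1/M$. Hence $|\lambda_i-1|\le(3d+1)/M\le\delta$. In particular, $\hat w$ and $w'$ have the same signs. By the definition of $\lambda$,

$$
\sum_j\hat w_ju_j'=\sum_{j\in H}z_j'u_j+\sum_{i\in B}(c_i'+\lambda_i-1)z_i'u_i=V(\theta'). \tag{6}
$$

The last $r$ entries of $V(\theta')$ equal $\gamma$, so $\hat w$ satisfies the equations of $\mathcal W$ exactly. Also $\|\hat w_J\|_q\le(1+\delta)^{3/2}\le1+\varepsilon$. Thus $\hat w$ is in the output.

**Step 4: Comparing the surrogates.** Fix $k$. By (6), the surrogates of $w^\top X$ and $\hat w^\top X$ in Lemma 3.2 are

$$
\tilde S=V_k(\theta)+\sum_j\zeta_j,\qquad\tilde S'=V_k(\theta')+\sum_j\lambda_j\zeta_j' .
$$

That lemma applies to both, because $\sum_j|\nu_{jk}'|\le\kappa^8+G\delta\le2\kappa^8$.

Let $\nu_g$ and $\nu_g'$ be the sums of $\nu_{jk}$ and $\nu'_{jk}$ over block $g$. If the block is not a singleton, both have mass at most $2\tau$. The indices of $B$ lie in such blocks. Replacing $\lambda_j\zeta_j'$ by $\zeta_j'$ for all $j$ therefore costs at most $2R\tau$ in total variation.

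For a singleton block, the sum of the $\zeta_j$ has law $\langle\nu_g\rangle$. For any other block, consider the outcomes with at most one jump. They show that the law of the sum dominates $(1-|\nu_g|)(\delta_0+\nu_g)$. This measure has mass $1-|\nu_g|^2$ and is also dominated by $\langle\nu_g\rangle$. So the block sum is within $4\tau^2$ of $\langle\nu_g\rangle$ in total variation. The same holds with primes.

Draw a variable from $\langle\nu_g\rangle$ and round it up to a breakpoint $t_{I_g}$, independently for each block. The rounding costs at most $\delta$ in $d_K$.

We claim that $t'_{I_g}$, with the same random index $I_g$, is within $3\delta$ of $\langle\nu_g'\rangle$ in $d_K$. Let $F$ and $F'$ be the distribution functions of $\langle\nu_g\rangle$ and $\langle\nu_g'\rangle$. The signatures and the signs of the $t_\ell$ give $|F'(t_\ell')-F(t_\ell)|\le2\delta$, and the same bound holds for left limits. For $x\in[t_\ell',t_{\ell+1}')$ we have $\Pr(t'_{I_g}\le x)=F(t_\ell)$, while

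$$
F(t_\ell)-2\delta\le F'(x)\le F(t_{\ell+1}-)+2\delta\le F(t_\ell)+3\delta .
$$

The two unbounded intervals are handled by $F(t_1-)=0$ and $F(t_n)=1$. This proves the claim.

Subadditivity now gives

$$
d_K\Big(\tilde S,\ V_k(\theta)+\sum_gt_{I_g}\Big)+d_K\Big(\tilde S',\ V_k(\theta')+\sum_gt'_{I_g}\Big)\le2R\tau+G(8\tau^2+4\delta)=O(1/\kappa).
$$

Put $h=\kappa^3s_k$ and $h'=\kappa^3s_k'$. The functions (5) have the same signs at $\theta$ and $\theta'$. Therefore

$$
|\Pr(\tilde S\ge\iota h)-\Pr(\tilde S'\ge\iota h')|=O(1/\kappa)\qquad(\iota\in\{-1,0,1\}), \tag{7}
$$

and the same holds with strict inequalities.

**Step 5: Returning to the scores.** If $s_k=0$, then $s_k'=0$. Both surrogates are then exact, and (7) is the required bound.

Suppose that $s_k>0$. Write $\lesssim$ for an inequality up to an additive $O(1/\kappa)$. Applying Lemma 3.2, then (7), then Lemma 3.2 again, and using Lemma 3.3 at the end involving $w$, we obtain

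$$
\begin{aligned}
\Pr(\hat w^\top X\ge0)&\lesssim\Pr(\tilde S'\ge-h')\lesssim\Pr(\tilde S\ge-h)\lesssim\Pr(w^\top X\ge-2h)\lesssim\Pr(w^\top X>0),\\
\Pr(w^\top X\ge0)&\lesssim\Pr(w^\top X\ge2h)\lesssim\Pr(\tilde S\ge h)\lesssim\Pr(\tilde S'\ge h')\lesssim\Pr(\hat w^\top X>0).
\end{aligned}
$$

All four probabilities in Definition 2.3 are thus within $O(1/\kappa)\le\varepsilon$ of one another. ∎

## 4. Reducing Dependent Features to Independent Ones

**Theorem 4.1 (Signed product decomposition).** Fix $\Gamma\ge0$ and $\varepsilon\in(0,1)$. There are a constant $C=C(\Gamma,\varepsilon)$ and a randomized polynomial-time algorithm with the following property. Given samples from any $\mathbb P$ with $\mathrm{TC}(\mathbb P)\le\Gamma$, it outputs at most $C$ product distributions $\mu_i$, given by tables. With probability at least $1-\varepsilon$, there are reals $c_i$ with $\sum_i|c_i|\le C$ such that

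$$
\Big|\mathbb P(H)-\sum_ic_i\mu_i(H)\Big|\le\varepsilon\qquad\text{for every halfspace }H .
$$

The reweighting in the proof follows the spectral outlier removal of [11]. The tensor step is a weak regularity argument in the spirit of [15, 14], and a related dimension reduction appears for Gaussians in [9].

We use two known facts. The first is the entropy inequality, which follows from data processing. For every event $E$,

$$
\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mu)+1}{\log(1/\mu(E))}. \tag{8}
$$

The second is Peres's noise sensitivity theorem [22], in the form for arbitrary product distributions proved in [5]. Let $h$ be the indicator of a halfspace and let $X$ have a product law $\mu$. If $X'$ is obtained by resampling each coordinate independently with probability $\delta$, then $\Pr(h(X)\ne h(X'))=O(\sqrt\delta)$.

In terms of the orthogonal Hoeffding decomposition $h=\sum_{S\subseteq[d]}h_S$, this probability equals $2\sum_S(1-(1-\delta)^{|S|})\|h_S\|^2$. Taking $\delta=1/D$ shows that $h^{\le D}=\sum_{|S|\le D}h_S$ satisfies

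$$
\|h-h^{\le D}\|^2_{L^2(\mu)}=O(D^{-1/2}). \tag{9}
$$

**Lemma 4.2 (Quantile rounding).** Let $Z_1,\dots,Z_n$ be independent real variables. For each $j$, let $\mathcal T_j$ be a nonempty finite set such that every component of $\mathbb R\setminus\mathcal T_j$ contains $Z_j$ with probability at most $\beta$. Let $\pi$ round each coordinate to a nearest point of $\mathcal T_j$. Then every halfspace indicator $h$ satisfies $\Pr(h(Z)\ne h(\pi Z))\le2n\beta$.

*Proof.* Round one coordinate at a time. Given the other coordinates, the section of the halfspace is trivial or a half-line. The indicator can change only if $Z_j$ lies in a component whose closure contains the endpoint of that half-line. There are at most two such components. ∎

*Proof of Theorem 4.1.* It suffices to obtain error and failure probability $O(\varepsilon)$. Below, "constant" means depending only on $\Gamma$ and $\varepsilon$. Each sampling claim holds with probability at least $1-\varepsilon$ for a sample size polynomial in $d$.

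**Step 1: A reference product distribution.** Draw $N_0$ samples, and let $\mathcal T_j$ be the set of observed values of coordinate $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, every gap has marginal probability at most $e^{-(\Gamma+1)/\varepsilon}/(2d)$.

Apply Lemma 4.2 to the product of the marginals, and then apply (8). This shows that rounding changes the $\mathbb P$-probability of every halfspace by at most $\varepsilon$. Replace $\mathbb P$ by the rounded distribution, whose total correlation is still at most $\Gamma$.

From $N_1$ new samples, estimate each marginal by adding one to the count of every point of $\mathcal T_j$ and normalizing. Let $\mu$ be the product of these estimates. Jensen's inequality and the bound $\mathbb E[1/(1+\mathrm{Bin}(N_1,p))]\le1/((N_1+1)p)$ give $\mathbb E\,\mathrm{KL}(\mathbb P^j\|\mu^j)\le N_0/N_1$. By (3) and Markov's inequality, we may assume that $\mathrm{KL}(\mathbb P\|\mu)\le\Gamma+1$.

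Every atom of every $\mu^j$ has mass at least $1/(N_0+N_1)$. From now on, norms and inner products are those of $L^2(\mu)$.

**Step 2: A low-degree representative.** Let $f=d\mathbb P/d\mu$ and $\Lambda=\lceil e^{(\Gamma+2)/\varepsilon}\rceil$. Since $\mu(f>\Lambda)\le1/\Lambda$, inequality (8) gives $\mathbb P(f>\Lambda)\le\varepsilon$.

For a halfspace indicator $h$, let $E_h=\{|h-h^{\le D}|>\varepsilon\}$. By (9), Markov's inequality and (8), there is a constant $D$ such that $\mathbb P(E_h)\le\varepsilon^2/\Lambda$ for all $h$. Let $\mathcal P_D$ be the span of the functions that depend on at most $D$ coordinates. Its dimension is polynomial in $d$.

Draw new samples $x_1,\dots,x_N$, with empirical law $\hat{\mathbb P}$. Each $E_h$ is a fixed Boolean combination of a halfspace and four sets of the form $\{g>0\}$ with $g\in\mathcal P_D$. These events form a class of polynomial VC dimension. Uniform convergence gives

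$$
\hat{\mathbb P}(E_h)\le2\varepsilon^2/\Lambda,\qquad|\mathbb E_{\hat{\mathbb P}}h-\mathbb E_{\mathbb P}h|\le\varepsilon\qquad\text{for all }h .
$$

Next, find weights $a\in[0,1]^N$ such that

$$
\frac1N\sum_ia_i\ge1-3\varepsilon,\qquad\frac1N\sum_ia_i\,g(x_i)^2\le4\Lambda\|g\|^2\quad\forall g\in\mathcal P_D. \tag{10}
$$

The choice $a_i=\mathbf 1\{f(x_i)\le\Lambda\}$ satisfies these bounds in expectation with $1-\varepsilon$ and $\Lambda$ on the right. The space $\mathcal P_D$ has an orthonormal product basis bounded pointwise by $(N_0+N_1)^{D/2}$. Hoeffding's inequality, applied to each matrix entry in this basis, shows that the same choice satisfies the bounds on the sample with $1-2\varepsilon$ and $2\Lambda$. Thus (10) is a semidefinite system that is feasible with slack, and it can be solved in polynomial time.

Define $\psi\in\mathcal P_D$ by $\langle\psi,g\rangle=N^{-1}\sum_ia_ig(x_i)$ for all $g\in\mathcal P_D$. By (10), $\|\psi\|\le2\sqrt\Lambda$. Also $\langle\psi,h\rangle=\langle\psi,h^{\le D}\rangle$. Split the samples according to $E_h$ and apply the Cauchy–Schwarz inequality:

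$$
|\langle\psi,h\rangle-\mathbb E_{\hat{\mathbb P}}h|\le3\varepsilon+\frac1N\sum_ia_i\,|h-h^{\le D}|(x_i)\le4\varepsilon+\hat{\mathbb P}(E_h)^{1/2}\big(1+2\sqrt\Lambda\big)=O(\varepsilon).
$$

It remains to approximate $\langle\psi,h\rangle$, uniformly in $h$, using product distributions.

**Step 3: Separating the coordinates.** Assign each coordinate at random to one of $T=\lceil\Lambda D^2/\varepsilon^2\rceil$ classes. Let $\psi_1$ be the sum of the components $\psi_S$ for which $S$ has at most one element in each class. Then
$$\mathbb E\|\psi-\psi_1\|^2\le\frac{D^2}{2T}\cdot4\Lambda\le2\varepsilon^2.$$
After a constant number of trials, we may assume that $\|\psi-\psi_1\|\le2\varepsilon$.

Let $\mathcal A_t$ be the span of the constants and the functions of a single coordinate in class $t$. By independence, $\psi_1$ lies in the Hilbert tensor product $\mathcal A_1\otimes\dots\otimes\mathcal A_T$. This space has dimension polynomial in $d$.

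**Step 4: Reducing to constant dimension.** Put $n=\lceil\Lambda T/\varepsilon^2\rceil$ and $\sigma=\varepsilon/(Tn^T)$. View $\psi_1$ as a matrix with rows indexed by an orthonormal basis of $\mathcal A_t$. Let $\Pi_t$ project onto the left singular vectors whose singular values exceed $\sigma$. Its rank is at most $4\Lambda/\sigma^2$. Set $\psi_2=(\Pi_1\otimes\dots\otimes\Pi_T)\psi_1$.

Let $g_t$ be any function of the coordinates in class $t$ with $\|g_t\|\le1$. Inserting the projections one at a time gives

$$
|\langle\psi_1-\psi_2,\ g_1\cdots g_T\rangle|\le T\sigma .
$$

A halfspace indicator $h$ is a threshold function of the sum of $T$ independent partial scores, one for each class. Round each partial score to its quantiles of orders $1/n,\dots,(n-1)/n$. By Lemma 4.2, the resulting function $\tilde h$ satisfies $\|h-\tilde h\|^2\le2T/n$. It is a sum of at most $n^T$ products $g_1\cdots g_T$ of indicators. Hence

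$$
|\langle\psi_1-\psi_2,h\rangle|\le n^TT\sigma+2\sqrt\Lambda\sqrt{2T/n}=O(\varepsilon).
$$

In the singular bases, $\psi_2$ is a linear combination of a constant number of products $\phi_1\cdots\phi_T$ of unit vectors $\phi_t\in\mathcal A_t$. The coefficients are at most $2\sqrt\Lambda$ in absolute value.

**Step 5: From additive functions to product densities.** Write a unit vector of $\mathcal A_t$ as $\phi=c+\sum_jg_j(x_j)$, with each $g_j$ centered. Then $c^2+\sum_j\|g_j\|^2=1$. Let $g_j^\pm$ be the centered versions of $\max\{\pm g_j,0\}$. They satisfy
$$g_j=g_j^+-g_j^-,\qquad g_j^\pm\ge-1,\qquad\|g_j^\pm\|\le\|g_j\|.$$

For $0<\lambda\le1$, the functions $F^\pm=\prod_j(1+\lambda g_j^\pm)$ are therefore product probability densities with respect to $\mu$. By orthogonality,

$$
\Big\|F^\pm-1-\lambda\sum_jg_j^\pm\Big\|^2\le e^{\lambda^2}-1-\lambda^2\le\lambda^4 .
$$

Thus $\hat\phi=c+(F^+-F^-)/\lambda$ satisfies $\|\phi-\hat\phi\|\le2\lambda$. Since the classes are independent,
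$$\|\phi_1\cdots\phi_T-\hat\phi_1\cdots\hat\phi_T\|\le(1+2\lambda)^T-1.$$

The product $\hat\phi_1\cdots\hat\phi_T$ is a combination of $3^T$ product densities, with coefficients at most $\lambda^{-T}$ in absolute value. For a small enough constant $\lambda$, we obtain an approximation of $\psi_2$ within $\varepsilon$ in norm. It is a combination of a constant number of product densities, with coefficients bounded by a constant. These densities define the $\mu_i$.

Finally, the singular value decompositions can be computed with exponentially small residual in polynomial time. The tables can be rounded to rationals with exponentially small error in total variation. These errors are absorbed in $O(\varepsilon)$. ∎

*Proof of Theorem 2.4.* Apply Theorem 4.1 to each $\mathbb P_k$ with accuracy $\varepsilon/(3K)$, and let $C\ge1$ be the resulting constant. Apply Theorem 3.1 with accuracy $\varepsilon/(3C)$ to all of the at most $KC$ product distributions together. Under each $\mathbb P_k$, the probabilities for a target and for its partner then differ by at most $2\varepsilon/(3K)+\varepsilon/3\le\varepsilon$.

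If $\Gamma=0$, we can skip Theorem 4.1. Estimate every marginal within $\varepsilon/(3d)$ in $d_K$ by its empirical distribution. By subadditivity, the product of these estimates is within $\varepsilon/3$ of $\mathbb P_k$ on every halfspace. Apply Theorem 3.1 to these $K$ products with accuracy $\varepsilon/3$. ∎

## 5. Limits of the Approximation Scheme

In this section $\rho=0$, and $A$ is a fair coin independent of $(X,Y)$. Every classifier is then fair, so the lower bounds apply to every tolerance $\eta$.

**Theorem 5.1 (Hardness).**

1. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm solves (1) within additive error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. This holds even when all $\mathbb P_{ay}$ are product distributions given by tables.
2. There is $\varepsilon_0>0$ such that, for every $\gamma>0$, it is NP-hard to solve (1) within additive error $\varepsilon_0$ for explicitly listed distributions with $\mathrm{TC}(\mathbb P_{ay})\le\gamma\log d$ and $p_{ay}\ge1/5$.

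*Proof.* Both parts use a covering gadget of the kind introduced in [18]. Take a graph with $n$ vertices and edges numbered $1,\dots,m$. Give each unit vector $\mathbf e_j$ the label $-1$. For each edge $e=\{i,j\}$ with $i<j$, choose $a_e\in(0,1)$ and give the point $x_e=a_e\mathbf e_i+(1-a_e)\mathbf e_j$ the label $+1$.

If both endpoints of an edge are classified correctly, then $x_e$ is not. So a classifier with $k$ mistakes on these points yields a vertex cover of size at most $k$. Conversely, given a vertex cover, set $b=-1$, $w_j=1+\delta/2$ on the cover and $w_j=1-\delta^2$ elsewhere. If $0<2\delta<\min_e\min\{a_e,1-a_e\}$, this classifier errs exactly on the vertices of the cover.

*Part 2.* Use a cubic graph, $a_e=1/2$, and the uniform distribution on the $5n/2$ labeled points. Minimum vertex cover is APX-hard on cubic graphs [2], and its value there is at least $n/2$. This gives $\varepsilon_0$.

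Given the label, each coordinate takes one nonzero value, with probability at most $2/n$. The total correlation is at most the sum of the marginal entropies, which is at most $2\log(\mathrm en)$. Pad with zero coordinates until $d\ge(\mathrm en)^{2/\gamma}$.

*Part 1.* Set
$$a_e=\frac e{4m},\qquad\delta=\frac1{40m},\qquad p=\frac1{10^4n^3m^2},\qquad u=\frac p{8m}.$$
Assign weights to the values of coordinate $j$ as follows.

- Under label $+1$, the value 0 has weight 1 and the value $1+\delta$ has weight $p$. For each edge $e$ at $j$, the $j$th entry of $x_e$ has weight $u$.
- Under label $-1$, the value 0 has weight 1, the value $1-\delta$ has weight $p$, and the value 1 has weight $u^2$.

The weight of a labeled point is the product of its coordinate weights, and probabilities are proportional to weights. Both conditional laws are then product distributions.

Under each label, the weights of the nonzero values sum to at most $2np$ over all coordinates. Hence the total weight is at most 3. Points with at least two nonzero entries have total weight at most $8n^2p^2$. Those with at least three have total weight at most $16n^3p^3<u^2/4$. Every gadget point has weight $u^2$.

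Call the points $(1\pm\delta)\mathbf e_j$, with labels $\pm1$, *anchors*. Every classifier loses weight at least 1 at the origin, so one that misclassifies an anchor loses at least $1+p$. The classifier built from a vertex cover gets all anchors right and loses at most
$$1+2mu+nu^2+8n^2p^2\le1+p/2.$$
So every classifier within weight $u^2/4$ of the optimum gets all anchors right. After scaling, it has $b=-1$ and $|w_j-1|<2\delta$ for all $j$.

Consider a point with at most two nonzero entries that is neither an anchor nor a gadget point. Its coordinate sum is at most 3 and differs from 1 by at least $1/(4m)>6\delta$. All classifiers of the above form therefore classify it in the same way.

It follows that the loss of such a classifier equals a constant, plus $u^2$ times its number of gadget mistakes, plus a term in $[0,u^2/4]$. Solving (1) with $\varepsilon=u^2/12$ therefore minimizes the number of gadget mistakes and yields a minimum vertex cover. ∎

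## 6. Concluding Remarks

For every fixed accuracy, fair linear classification can be solved in polynomial time when the features have bounded total correlation within each group. The same holds for its Wasserstein robust version in the $\infty$-norm, and in the 1-norm and 2-norm with a small loss in the radius. The output is a single linear classifier, and nothing is assumed about the marginals.

The result concerns complexity, and the algorithm is not practical. The bound on total correlation is a budget for all coordinates together, and for $\Gamma>0$ the exponent grows extremely fast with $\Gamma$ and $1/\varepsilon$. Some growth with $1/\varepsilon$ is to be expected, since statistical query algorithms need complexity $d^{\Omega(1/\varepsilon^2)}$ already in the Gaussian case of Corollary 2.5 [10]. It remains open whether the exponent can be made polynomial in $1/\varepsilon$ for every fixed $\Gamma$, and where tractability ends between constant and logarithmic total correlation.

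## References

[1] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

[2] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

[3] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 2008.

[4] A. Bhalgat, A. Goel, S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[5] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning* 80, 2010.

[6] G. Chandrasekaran, A. R. Klivans, K. Stavropoulos, A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244, 2025.

[7] C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, R. A. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. *SODA*, 2014.

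[8] A. De. Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. *SODA*, 2018.

[9] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.

[10] I. Diakonikolas, D. M. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

[11] I. Diakonikolas, D. M. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.

[12] M. E. Dyer, A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing* 17, 1988.

[13] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9, 1968.

[14] W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*, 2005.

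[15] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[16] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing* 39, 2009.

[17] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[18] K.-U. Höffgen, H.-U. Simon, K. S. Van Horn. Robust trainability of single neurons. *Journal of Computer and System Sciences* 50, 1995.

[19] L. Le Cam. On the distribution of sums of independent random variables. In *Bernoulli, Bayes, Laplace*, Springer, 1965.

[20] J. Li, W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[21] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17, 2006.

[22] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

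[23] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity* 16, 2007.

[24] S. Tikhonov, A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

[25] Y. Wang, V. A. Nguyen, G. A. Hanasusanto. Wasserstein robust classification with fairness constraints. arXiv:2103.06828, 2021.

[26] B. Woodworth, S. Gunasekar, M. I. Ohannessian, N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

[27] Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
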